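\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Bool}{\mathbb{B}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\res}{|_{\calO}}
\newcommand{\Sig}{\Sigma^p_3}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\NEXP}{\mathrm{NEXP}}
\newcommand{\ANC}{\textsc{A-Nash Contractibility}}

\title{A Short Proof that A-Nash Contractibility is $\Sigma^p_3$-Complete\\
for Succinct Games with Polynomial-Size Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a principal-agent Boolean game, A-Nash Contractibility asks for payments,
based on observable variables alone, under which a pure Nash equilibrium exists
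and all such equilibria satisfy a given formula. Hyland, Gutierrez and
Wooldridge state that this problem is $\Sig$-complete. Their lower bound needs
succinctly represented costs, and their upper bound needs contracts of size
polynomial in the input. This paper gives a short proof under these two
assumptions, for two precise versions of the second. The basic reduction has two
agents, no costs and no auxiliary variables, and the upper bound needs no theory
of eliminable equilibria. Neither assumption can be dropped unless complexity
classes collapse: with succinct costs and no bound on contracts the problem is
NEXP-complete, and with tabulated costs it is in NP.
\end{abstract}

\section{Introduction}

A principal who delegates a task can often see only part of what the agents do.
To be sure of the result, the principal must attach rewards to the visible part
so that every equilibrium is acceptable. Hyland, Gutierrez and Wooldridge
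\cite{HGW}, henceforth HGW, formalise this task in Boolean games as \ANC. Their
main complexity result, Theorem~3, states that it is $\Sig$-complete.

Their upper bound passes through a characterisation of eliminable sets of
equilibria in terms of observed deviation cycles. Their lower bound uses three
agents, two auxiliary variables and a cost function, with separate equilibrium
analyses for true and false formulae. The proof given here rests on a simple
observation: the universal quantifier needs no adversary. An agent who is
\emph{indifferent} between hidden choices makes each of them in some
equilibrium, and the principal must already cope with all equilibria. Two agents
without costs therefore suffice, and their equilibria can be written down for
every contract at once.

The statement needs some care, because HGW do not fix one input encoding. Their
membership proof guesses a contract, and regards it as polynomial in size because
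the cost functions are exponentially large. Their reduction, however, takes
polynomial time only if costs are represented succinctly. I use succinct costs,
and make the size assumption precise in either of two ways: the input lists the
possible observations, leaving contracts unrestricted, or it bounds the size of
circuits computing the contract. Theorem~\ref{thm:main} proves
$\Sig$-completeness under each convention, and $\Sig$-hardness without either.

I do not prove the completeness statement with no such convention.
Section~\ref{sec:enc} shows why: for succinct costs it is equivalent to
$\NEXP=\Sig$, and for tabulated costs it implies $\NP=\Sig$. That section is not
used in the proof of Theorem~\ref{thm:main}.

\section{Related Work}

\noindent\textbf{Incentives in Boolean Games:}
Boolean games originate in \cite{HHMW}, and taxation schemes for them are
studied in \cite{WEKL,HTW}. The latter paper analyses the elimination of
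equilibria through deviations, an approach continued in \cite{HGW,HGWb}. The
closest work is HGW, whose proof is the only earlier one I know.\footnote{Hyland's
dissertation \cite{Hyland} also concerns incentive design. I have seen only part
of its abstract, and make no comparison with it.} I keep their quantifier
expression for membership, and their ideas of paying for the outermost block of a
quantified formula and of giving the innermost block to an agent who wants the
formula satisfied. Matching pennies, used below to destroy pure equilibria, is a
standard device that also appears in their reduction.

\medskip\noindent\textbf{Mechanism Design:}
Proposition~\ref{prop:small} is the textbook solution of difference constraints
by path weights \cite[Section~24.4]{CLRS}, familiar for payments from the work of
Rochet \cite{Rochet}. Thielen and Krumke \cite{TK} use polyhedral methods to
obtain payments of polynomial length for strong Bayesian implementation.

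\medskip\noindent\textbf{Succinct Games:}
Representing payoffs by circuits is standard \cite{SV}. Ianovski and Ong
\cite{IO} prove NEXP-hardness for a problem about mixed equilibria of Boolean
games by storing an exponentially long certificate in a mixed strategy. In
Theorem~\ref{thm:nexp}, strategies are pure and the contract stores the
certificate.

\section{Preliminaries}

\noindent\textbf{Notation:}
Let $\Bool=\{0,1\}$, and let $\Bool^X$ be the set of valuations of a set $X$ of
variables. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. Reductions
are polynomial-time and many-one.

\medskip\noindent\textbf{Boolean Games:}
A game $B$ has agents $1,\dots,n$ and a finite set $\Phi$ of variables,
partitioned into non-empty sets $\Phi_1,\dots,\Phi_n$. Agent $i$ chooses a
strategy in $\Bool^{\Phi_i}$, and these choices form a profile $v\in\Bool^\Phi$.
Each agent has a propositional goal $\gamma_i$ over $\Phi$ and a cost function
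$c_i:\Bool^\Phi\to\Rat_{\ge0}$. The profile $(v_{-i},s)$ results from $v$ when
agent $i$ switches to $s$.

\medskip\noindent\textbf{Contracts, Preferences, and Nash Equilibrium:}
The principal sees only the \emph{observation} $v\res$, the restriction of $v$ to
a set $\calO\subseteq\Phi$. A \emph{contract} $\kappa$ consists of payment
functions $\kappa_i:\Bool^\calO\to\Rat_{\ge0}$. In the resulting game $B^\kappa$,
agent $i$ ranks profiles lexicographically by
\[
\bigl(\,[v\models\gamma_i],\ \ \kappa_i(v\res)-c_i(v)\,\bigr).
\]
This is the order defined by HGW's utilities. Call the second entry the \emph{net
payoff}, and write $\succ_i^\kappa$ for strict preference. A profile $v$ is a
(pure Nash) \emph{equilibrium} if $(v_{-i},s)\succ_i^\kappa v$ for no $i$ and $s$.

The principal's objective is a formula $\varphi$ over $\Phi$. As in HGW's examples
and reduction, it may mention hidden variables. Say that $\kappa$ \emph{succeeds}
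if $B^\kappa$ has an equilibrium and all its equilibria satisfy $\varphi$.

\begin{quote}
\underline{\ANC}:\\
\emph{Given}: A game $B$, a set $\calO\subseteq\Phi$ and an objective $\varphi$.\\
\emph{Question}: Does some contract succeed?
\end{quote}

HGW impose the second condition one observation at a time. This is equivalent,
since each equilibrium produces an observation.

\medskip\noindent\textbf{Encodings:}
Unless stated otherwise, each cost function is given by a Boolean circuit. Such a
circuit outputs binary integers $a,b\ge0$, which stand for $a/(b+1)$. The two
conventions on contract size are as follows.
\begin{itemize}
\item[(C)] \emph{Circuit contracts.} The input includes a number $\ell$ in unary,
and each $\kappa_i$ must be computed by a circuit described in at most $\ell$
bits.
\item[(T)] \emph{Tabular contracts.} The input includes a list of all
$2^{|\calO|}$ observations. Every contract is permitted.
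\end{itemize}
Convention (T) changes only the length of the input, and leaves every answer as
it is. It isolates the property that HGW draw from large cost tables: a contract
has polynomially many entries.

\section{Contract Design}

\subsection*{Bounding the Payments}

Under (T), the individual payments could still be very long numbers. The next
proposition deals with this. It is not needed under (C).

\begin{proposition}\label{prop:small}
Let $K=2^{|\calO|}$, and let all costs have numerator and denominator at most
$2^L$, where $L\ge1$. For every contract $\kappa$, some contract $\kappa'$ with
payments of $O(KL)$ bits induces the same preferences.
\end{proposition}

\begin{proof}
Fix an agent $i$, and put $\varepsilon=2^{-2KL}/K$. For each ordered pair of
profiles $v,w$ with
\begin{equation}\label{eq:diff}
\kappa_i(w\res)-\kappa_i(v\res)\ \ge\ c_i(w)-c_i(v),
\end{equation}
draw an arc from $v\res$ to $w\res$. Give it weight $c_i(w)-c_i(v)$, plus
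$\varepsilon$ if \eqref{eq:diff} is strict.

A simple cycle, possibly a loop, has at most $K$ arcs. Summing \eqref{eq:diff}
around it shows that its cost differences total at most $0$. If some inequality
is strict, that total is negative with denominator at most $2^{2KL}$, and so is
at most $-K\varepsilon$. Thus no cycle has positive weight.

Let $\kappa'_i(o)\ge0$ be the largest weight of a walk ending at $o$, the empty
walk included. It is attained with fewer than $K$ arcs, so it has $O(KL)$ bits.
Along any arc, $\kappa'_i$ increases by at least the weight of the arc. Hence each
inequality \eqref{eq:diff} holds for $\kappa'_i$, strictly if it was strict for
$\kappa_i$. Net payoffs are therefore ordered as before.
\end{proof}

\subsection*{The Complexity of Contractibility}

The only external result needed is the $\Sig$-completeness of $\mathrm{QSAT}_3$
\cite{Stockmeyer,Wrathall}. This asks whether
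$\exists x\,\forall y\,\exists z\ \psi(x,y,z)$, where $\psi$ is a propositional
formula and $x,y,z$ range over valuations of disjoint non-empty sets $X,Y,Z$.

\begin{theorem}\label{thm:main}
Let costs be given by circuits. Under either (C) or (T), \ANC\ is
$\Sig$-complete. Hardness holds under (C) for two agents with zero costs, and
under (T) for two observable variables. Both hardness statements also hold when
neither convention is imposed.
\end{theorem}

\begin{proof}
\emph{Membership.} It suffices to consider contracts with descriptions of
polynomial length, by definition under (C) and by Proposition~\ref{prop:small}
under (T). Some contract succeeds exactly when
\[
\exists\,\kappa,v\ \ \forall\,w,i,s\ \ \exists\,j,t:\qquad
(v_{-i},s)\not\succ_i^\kappa v\ \ \wedge\ \
\bigl(w\models\varphi\ \vee\ (w_{-j},t)\succ_j^\kappa w\bigr),
\]
where $v,w$ are profiles and $s,t$ are strategies of agents $i,j$. The
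quantifier-free part can be evaluated in polynomial time.

\smallskip
\emph{Hardness.} Take an instance of $\mathrm{QSAT}_3$, and call $x$ a
\emph{witness} if $\forall y\,\exists z\ \psi(x,y,z)$. Define a game with zero
costs by
\[
\Phi_1=X\cup Y,\quad \gamma_1=\top,\qquad
\Phi_2=Z,\quad \gamma_2=\psi,\qquad
\calO=X,\qquad \varphi=\psi .
\]
Agent 1 cares only about the payment $\kappa_1(x)$. Agent 2 cannot affect any
payment, and so cares only about $\psi$. With $S_\kappa$ the set of maximisers of
$\kappa_1$, the triples $(x,y,z)$ played in equilibrium are therefore exactly
those with
\begin{equation}\label{eq:ne}
x\in S_\kappa,\qquad y\text{ arbitrary},\qquad
z\text{ maximising }[\psi(x,y,\cdot)].
\end{equation}
By \eqref{eq:ne}, $\kappa$ succeeds if and only if $S_\kappa$ is a non-empty set
of witnesses. Every singleton $\{d\}$ occurs as $S_\kappa$: take
$\kappa_1(x)=[x=d]$ and $\kappa_2=0$. Hence some contract succeeds if and only if
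a witness exists. This proves hardness with no convention. It also proves
hardness under (C), on choosing a polynomially large $\ell$ that admits these
contracts.

\smallskip
\emph{Hardness under (T).} Here the list of observations must be short. Keep
agents 1 and 2 and the objective. Add agents 3 and 4, with goals $\top$, who
control new variables $p$ and $q$ respectively. Read $x$ as a non-negative binary
integer, and set
\[
\calO=\{p,q\},\qquad c_3=x\cdot[p=q],\qquad c_4=x\cdot[p\ne q].
\]
Agents 3 and 4 play a $2\times2$ game determined by $\kappa$ and $x$. Let
$S_\kappa$ now be the set of $x$ for which that game has a pure equilibrium.
Agent 1 is indifferent between all their strategies, so \eqref{eq:ne} again
describes the triples played in equilibrium.

It remains to obtain each singleton $\{d\}$. Pay $\kappa_3=d\cdot[p=q]$ and
$\kappa_4=d\cdot[p\ne q]$, and pay the others nothing. The net payoffs of agents
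3 and 4 are $(d-x)[p=q]$ and $(d-x)[p\ne q]$. If $x=d$, both vanish and every
$(p,q)$ is an equilibrium. Otherwise one agent strictly prefers $p=q$ and the
other $p\ne q$, so there is none. Thus $S_\kappa=\{d\}$.
\end{proof}

\begin{example}
HGW bound payments using contracts that pay agent $i$ integer multiples of
$1+\max c_i$. Such contracts cannot replace Proposition~\ref{prop:small}. In the
four-agent game above, let $|X|=2$ and let $\psi$ express $x=1$, so that $\kappa$
succeeds exactly when $S_\kappa=\{1\}$. Suppose agents 3 and 4 are paid multiples
of $4$. A given flip of $p$ or $q$ then changes the deviator's net payoff by
$4m\pm x$ for some integer $m$, and the sign of this change is the same for $x=1$
and $x=2$. So no such contract succeeds, although the instance is positive.
\end{example}

\section{The Role of the Encoding}\label{sec:enc}

Theorem~\ref{thm:main} assumes succinct costs and polynomial-size contracts. This
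section removes each assumption in turn.

\begin{proposition}\label{prop:np}
If costs are given as full tables of binary fractions, then \ANC, with
unrestricted contracts, is in $\NP$.
\end{proposition}

\begin{proof}
The input has length at least $2^{|\Phi|}$. Guess a table of payments within the
bound of Proposition~\ref{prop:small}, and inspect every profile and every
deviation.
\end{proof}

For the second assumption I use \emph{oracle-3-satisfiability}, which Babai,
Fortnow and Lund \cite{BFL} proved NEXP-complete. An instance is a propositional
formula $\psi(u,b_1,b_2,b_3,t_1,t_2,t_3)$, where $u\in\Bool^r$, $b_j\in\Bool^k$
and $t_j\in\Bool$. The question is whether some function $A:\Bool^k\to\Bool$
satisfies
\begin{equation}\label{eq:oracle}
\psi\bigl(u,b_1,b_2,b_3,A(b_1),A(b_2),A(b_3)\bigr)
\qquad\text{for all }u,b_1,b_2,b_3 .
\end{equation}
A $2\times2$ game with no pure equilibrium has a cycle of improving moves, which
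runs in one of two directions. The reduction stores each bit $A(b)$ in such a
direction.

\begin{theorem}\label{thm:nexp}
If costs are given by circuits and neither (C) nor (T) is imposed, then \ANC\ is
$\NEXP$-complete. Hardness holds for three agents with zero costs.
\end{theorem}

\begin{proof}
For membership, the procedure in Proposition~\ref{prop:np} now takes
nondeterministic exponential time.

For hardness, let all costs be zero. Agents 1 and 2 choose observable strings
$a_1,a_2\in\Bool^{k+1}$. Write $*$ for $0^{k+1}$, and identify $b\in\Bool^k$ with
the string $1b$. Agent 3 has goal $\top$ and chooses a hidden \emph{test}
$\tau=(e,u,b_1,b_2,b_3,t_1,t_2,t_3)$, where $e\in\Bool$. A test determines two
menus:
\[
\begin{array}{lll}
e=0: & M_1=\{*,b_1\}, & M_2=\{*,b_1\};\\[2pt]
e=1: & M_1=\{*\}\cup\{b_j:t_j=0\}, & M_2=\{*\}\cup\{b_j:t_j=1\}.
\end{array}
\]
The goal of agent $i\in\{1,2\}$ is $a_i\in M_i$, and the objective is
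\[
\varphi\ =\ e\wedge\bigl((a_1=*\wedge a_2=*)\rightarrow\psi\bigr).
\]
These formulae can be written in polynomial time. Agent 3 is indifferent between
tests, and the menus are never empty. So $(a_1,a_2,\tau)$ is an equilibrium
exactly when $(a_1,a_2)$ is a pure equilibrium of the game on $M_1\times M_2$
with payoffs $\kappa_1,\kappa_2$.

Suppose that $A$ satisfies \eqref{eq:oracle}. At the observations $(b,*)$ and
$(*,b)$, pay agents 1 and 2 the amounts $(2,0)$ if $A(b)=1$, and $(0,2)$ if
$A(b)=0$. Elsewhere pay them $(1,1)$, and never pay agent 3. If $A(b)=1$, each
move in the cycle
\[
(*,*)\to(b,*)\to(b,b)\to(*,b)\to(*,*)
\]
strictly benefits the mover. If $A(b)=0$, the same holds for the reverse cycle.
Hence no equilibrium has $e=0$. When $e=1$, agent 1 can gain by leaving $(*,*)$
exactly if some $j$ has $t_j=0$ and $A(b_j)=1$. Agent 2 can do so exactly if some
$j$ has $t_j=1$ and $A(b_j)=0$. Thus $(*,*,\tau)$ is an equilibrium precisely
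when $t_j=A(b_j)$ for all $j$. Equilibria therefore exist, and by
\eqref{eq:oracle} they all satisfy $\varphi$.

Conversely, let $\kappa$ succeed, and define
$A(b)=[\kappa_1(b,*)>\kappa_1(*,*)]$. No equilibrium has $e=0$, so each of the
four corners of the square $\{*,b\}^2$ has an improving move along one of its
four sides. No side is improving in both directions, so each corner has exactly
one such move. In particular, if $A(b)=1$, then agent 2 does not gain by moving
from $(*,*)$ to $(*,b)$.

Now fix any $u,b_1,b_2,b_3$, and take the test $\tau$ with $e=1$ and
$t_j=A(b_j)$. Apart from $*$, the menu $M_1$ contains only strings with $A(b)=0$,
and $M_2$ only strings with $A(b)=1$. Neither agent gains by leaving $(*,*)$, so
$(*,*,\tau)$ is an equilibrium. It satisfies $\varphi$, which gives
\eqref{eq:oracle}.
\end{proof}

Since $\NP\subseteq\Sig\subseteq\NEXP$ and these classes are closed under
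reductions, the last two results have the following consequence.

\begin{corollary}
Impose neither (C) nor (T). With costs given by circuits, \ANC\ is
$\Sig$-complete if and only if $\NEXP=\Sig$. With costs given by full tables, it
is $\Sig$-complete only if $\NP=\Sig$.
\end{corollary}

\section{Concluding Remarks}

When costs are succinct and contracts have polynomial size, the three quantifiers
of $\Sig$ correspond directly to the choice of a contract, a profile that
violates the objective, and a deviation from that profile. One agent who is
indifferent between hidden choices and one who shares the principal's objective
are enough for the basic reduction. Without a size convention, a contract can
hold exponentially many bits, and hidden actions can test them. The proof of
Theorem~\ref{thm:nexp} relies on the test being hidden, so it does not determine
the complexity of the fully observable case $\calO=\Phi$.

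\begin{thebibliography}{99}

\bibitem{BFL} L.~Babai, L.~Fortnow and C.~Lund.
Non-deterministic exponential time has two-prover interactive protocols.
\emph{Computational Complexity}, 1:3--40, 1991.

\bibitem{CLRS} T.~Cormen, C.~Leiserson, R.~Rivest and C.~Stein.
\emph{Introduction to Algorithms}, third edition. MIT Press, 2009.

\bibitem{HHMW} P.~Harrenstein, W.~van der Hoek, J.-J.~Meyer and C.~Witteveen.
Boolean games. In \emph{TARK}, 2001.

\bibitem{HTW} P.~Harrenstein, P.~Turrini and M.~Wooldridge.
Characterising the manipulability of Boolean games.
In \emph{IJCAI}, pages 1081--1087, 2017.

\bibitem{Hyland} D.~Hyland.
\emph{A Computational Perspective on Incentives in Multi-Agent Systems}.
DPhil thesis, University of Oxford, 2026.

\bibitem{HGW} D.~Hyland, J.~Gutierrez and M.~Wooldridge.
Principal-agent Boolean games. In \emph{IJCAI}, pages 144--152, 2023.
Version with supplementary proofs: arXiv:2305.10334.

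\bibitem{HGWb} D.~Hyland, J.~Gutierrez and M.~Wooldridge.
Incentive engineering for concurrent games. arXiv:2307.05076, 2023.

\bibitem{IO} E.~Ianovski and L.~Ong.
EGuaranteeNash for Boolean games is NEXP-hard. arXiv:1312.4114, 2013.

\bibitem{Rochet} J.-C.~Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear
context. \emph{Journal of Mathematical Economics}, 16:191--200, 1987.

\bibitem{SV} G.~Schoenebeck and S.~Vadhan.
The computational complexity of Nash equilibria in concisely represented games.
\emph{ACM Transactions on Computation Theory}, 4(2), 2012.

\bibitem{Stockmeyer} L.~Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3:1--22, 1976.

\bibitem{TK} C.~Thielen and S.~O.~Krumke.
Complexity of strong implementability. arXiv:0909.5029, 2009.

\bibitem{WEKL} M.~Wooldridge, U.~Endriss, S.~Kraus and J.~Lang.
Incentive engineering for Boolean games.
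\emph{Artificial Intelligence}, 195:418--439, 2013.

\bibitem{Wrathall} C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3:23--33, 1976.

\end{thebibliography}
\end{document}
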